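# Strict Identifiability of Sparse Latent Class Models Without Structural Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing design conditions for strict identifiability of cognitive diagnostic models require either exact zeros among the item coefficients or exponentially many items. Generic identifiability avoids both, but leaves an unspecified exceptional set. We replace the zeros by explicit inequalities that do not depend on the number of attributes $K$. If every attribute dominates two items and the remaining items distinguish all attribute profiles, the latent classes are identified for every positive proportion vector. Among monotone models with at most $K$ attributes, so are the attributes. Thus $2K+1$ items can suffice with a $\boldsymbol Q$-matrix of all ones.

For main-effect logistic items, the cross-loadings may total a quarter of the primary loading. Any ratio below one is admissible with more items per attribute, their number depending only on the ratio. For arbitrary links and interactions with at most $D$ secondary attributes per item, the tolerance is $1/(3D)$ on a cross-ratio scale. Without monotonicity, the underlying rank property can fail at $(1+o(1))/(eD)$. Finally, we consider monotone models with boundedly many attributes per item, three nearly pure items per attribute, and low-order attribute margins bounded away from zero. There we recover $K$ and estimate all item response probabilities from $N$ subjects and $J$ items at rate $\sqrt{\log J/N}$, with constants free of $K$.

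**Key words:** sparse latent class models, strict identifiability, cross-loadings, Lovász local lemma.

## 1. Introduction

A cognitive diagnostic model explains $J$ binary responses by a profile $\boldsymbol\alpha$ of $K$ binary attributes. The sparse latent class model (SLCM) of Chen, Culpepper and Liang (2020) regresses each response on the main effects and interactions of the attributes. A binary matrix $\boldsymbol\Delta$ records which coefficients are active.

Chen et al. (2020) proved two identifiability theorems, each using two blocks of $K$ items with active diagonal main effects. If all other effects in these blocks are zero, so that the items are *pure*, they obtain strict identifiability. If the other effects are arbitrary, they obtain identifiability outside a null set. The first assumption is seldom credible. The second result does not tell us whether a given test is identifiable, or how close it is to one that is not.

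Test developers aim for something in between: items that measure one attribute mainly and others to a lesser degree. Continuity shows that small enough cross-loadings are harmless. However, the relevant matrix has order $2^K$, and ordinary diagonal dominance only tolerates a total cross-loading of order $1/K$ per item.

In this paper we show that the tolerance does not shrink with $K$. Our condition is checked one item, or one small set of items, at a time. It allows every entry of $\boldsymbol\Delta$ to be one, and it allows an attribute to cross-load on the whole test. The main tool is an operator version of the Lovász local lemma. Under the stronger assumptions of Sect. 4, the same tool shows that a sample size logarithmic in $J$ suffices to learn $K$ and the item parameters, although the attribute distribution has $2^K-1$ free parameters.

Section 2 describes the model. Section 3 gives the identifiability results, Sect. 4 treats estimation, and Sect. 5 is a discussion. The longer proofs are in the Appendix.

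## 2. Model and Item Structure

### 2.1. Model Setup

Write $[K]=\{1,\dots,K\}$, $\alpha^S=\prod_{k\in S}\alpha_k$ and $z_k=2\alpha_k-1$. Profile $\boldsymbol\alpha\in\{0,1\}^K$ has probability $\pi_{\boldsymbol\alpha}>0$. Given $\boldsymbol\alpha$, the responses $Y_1,\dots,Y_J$ are independent Bernoulli variables with means
$$
\theta_j(\boldsymbol\alpha)=\Psi\Big(\sum_{S\subseteq[K]}\beta_{j,S}\,\alpha^S\Big)\in(0,1),
$$
where $\Psi$ is a known, continuous, strictly increasing function whose range contains $(0,1)$. The coefficients form the matrix $\boldsymbol B$, and we abbreviate $\beta_{j,\{k\}}$ to $\beta_{j,k}$.

An item *involves* the attributes on which $\theta_j$ depends, and the $\boldsymbol Q$-matrix lists these. The model is *monotone* if every $\theta_j$ is nondecreasing in each attribute. For a set $G$ of items, the *class-response matrix* $\boldsymbol M_G$ has entries $\mathbb P(\boldsymbol Y_G=\boldsymbol y\mid\boldsymbol\alpha)$, with rows indexed by $\boldsymbol\alpha$.

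### 2.2. Separating Items

Fix item $j$ and attribute $k$. For $u=0,1$, let $[a_u,b_u]$ be the smallest interval containing $\{\theta_j(\boldsymbol\alpha):\alpha_k=u\}$.

**Definition 1.** Item $j$ *separates* attribute $k$ if $b_0<a_1$. Its *impurity* is then
$$
\omega_j=\sqrt{\frac{(b_0-a_0)(b_1-a_1)}{(a_1-a_0)(b_1-b_0)}}\in[0,1).
$$

An item separates at most one attribute. Pure items have impurity zero. An item with probabilities $0.1$ or $0.3$ for non-masters and $0.7$ or $0.9$ for masters has impurity $1/3$.

**Definition 2.** An item with only main effects is *$\rho$-dominant* for attribute $k$ if $\beta_{j,k}>0$ and $\sum_{l\ne k}|\beta_{j,l}|\le\rho\,\beta_{j,k}$.

## 3. Identifiability

### 3.1. Identifiability Issue

Recovering the $2^K$ classes is different from recovering the $K$ attributes, because any relabeling of the classes defines another SLCM. We treat both questions.

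**Definition 3.** A parameter $(\boldsymbol\pi,\boldsymbol B)$ is *strictly identifiable* if the following hold.

(a) Every latent class model with at most $2^K$ classes and the same response distribution has the same proportions and response probabilities, up to the order of the classes.

(b) Every monotone SLCM with at most $K$ attributes and the same response distribution has $K$ attributes and equals $(\boldsymbol\pi,\boldsymbol B)$ up to a permutation of the attributes.

The competing model may have any sparsity pattern.

### 3.2. Prior Work

Allman et al. (2009) and Fang et al. (2019) reduce identifiability to rank conditions on class-response matrices. Xu (2017) and Xu and Shang (2018) use two pure items per attribute. Culpepper (2023) relaxes this to dyads, and Lee and Gu (2025) to two triangular blocks. Lin and Xu (2026) dispense with pure items in Boolean models such as DINA. All these design conditions impose exact equalities on the response probabilities. The combinatorial conditions of Tahmasebi et al. (2018) and Gordon and Schulman (2021) impose no equalities, but need at least $2^K-1$ items.

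The generic results of Chen et al. (2020) and Gu and Xu (2021) allow dense designs with $2K+1$ items. Zhang et al. (2026) generically recover the attributes when, in addition, the columns of $\boldsymbol Q$ are incomparable. Our conditions keep the test length $2K+1$, allow identical columns, and have no exceptional set.

### 3.3. Markers

A *leakage* of item $j$ for attribute $k$ is a function
$$
\xi(\boldsymbol\alpha)=\frac{\ell_{1-\alpha_k}(\theta_j(\boldsymbol\alpha))}{\ell_{\alpha_k}(\theta_j(\boldsymbol\alpha))},
$$
where $\ell_0,\ell_1$ are affine functions and the denominator never vanishes. A pure item has a leakage equal to zero. For $\kappa\ge1$ define
$$
|f|_{k,\kappa}=\min\sum_{S\subseteq[K]}\kappa^{|S\setminus\{k\}|}\,\|f_S\|_\infty ,
$$
where the minimum is over decompositions $f=\sum_Sf_S$ in which $f_S$ depends only on $\boldsymbol\alpha_S$. This norm is submultiplicative and dominates $\|\cdot\|_\infty$. The two norms agree on functions of $\alpha_k$ alone.

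**Definition 4.** Let $0<r<1$ and $\kappa=(1+r)/(1-r)$. A nonempty set $G$ of items that separate attribute $k$ is an *$r$-marker* of $k$ if these items have leakages whose product $\xi$ satisfies $|\xi|_{k,\kappa}\le r$.

### 3.4. Identifiability Conditions

We use two conditions.

**(M1)** For some $r\in(0,1)$, every attribute has two disjoint $r$-markers.

**(M2)** Any two profiles have different response probabilities on some item outside these $2K$ markers.

Condition (M2) is condition (S2) of Chen et al. (2020). It holds if each attribute has one further separating item, or if a single further item takes $2^K$ distinct values.

**Theorem 1.** *The union of one $r$-marker per attribute has a class-response matrix of rank $2^K$. Every parameter satisfying (M1) and (M2) is strictly identifiable.*

The next theorem expresses (M1) in terms of the item parameters.

**Theorem 2.** *In each of the following cases, $G$ is an $r$-marker of $k$. The value of $r$ depends only on the case and on its constant $D$ or $\rho$.*

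*(i) (Any link, any interactions.) The items of $G$ separate $k$, together involve at most $D\ge1$ other attributes, and satisfy $\prod_{j\in G}\omega_j\le 1/(3D)$.*

*(ii) (Logit, log or identity link.) $G$ is a single $\tfrac14$-dominant item for $k$.*

*(iii) (Logit, log or identity link.) $G$ consists of $m$ items that are $\rho$-dominant for $k$, where $\rho<1$ and $\rho^m\le(1-\rho)/(3+\rho)$.*

*(iv) (Probit link, any interactions.) $G=\{j\}$, $t_1>t_0$, and*
$$
\sum_{S\not\subseteq\{k\}}2^{|S\setminus\{k\}|-1}|\beta_{j,S}|\le0.45\,\{\Phi(t_1)-\Phi(t_0)\},
$$
*where $t_u=\beta_{j,\emptyset}+u\beta_{j,k}+\frac12\sum_{S\not\subseteq\{k\}}\beta_{j,S}\,u^{|S\cap\{k\}|}$ and $0^0=1$.*

*Example 1.* Take a main-effect logistic model. Give each attribute two items with primary loading $4$ and all other loadings in $(0,1/(K-1)]$. Add one item whose loading on attribute $k$ is $2^{-k}$. This test has $2K+1$ items, and its $\boldsymbol Q$-matrix is all ones. It is strictly identifiable for every $K\ge2$, all intercepts and every positive $\boldsymbol\pi$.

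*Example 2.* Under the probit link with $\Phi(t_0)=0.2$ and $\Phi(t_1)=0.8$, case (iv) allows secondary main effects totalling $0.27$, spread over any number of attributes.

With more items, the cross-loadings need not be small.

**Corollary 1.** *Suppose each attribute has $2m+1$ items, all of the same one of the following two kinds. The other items are arbitrary.*

*(a) They separate the attribute, have impurity at most $\omega<1$, and each involve at most $D\ge1$ other attributes, where $\omega^m\le1/(3mD)$.*

*(b) They are $\rho$-dominant for it under a logit, log or identity link, where $\rho<1$ and $\rho^m\le(1-\rho)/(3+\rho)$.*

*Then the parameter is strictly identifiable. For $\rho=1$, no number of $\rho$-dominant items guarantees identifiability.*

*Proof.* Form two markers of $m$ items, and use the last item for (M2). For $\rho=1$, take $K=2$ and $\beta_{j,1}=\beta_{j,2}>0$ for all $j$. The profiles $(1,0)$ and $(0,1)$ are then indistinguishable. □

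So for these three links, a bounded number of $\rho$-dominant items per attribute guarantees identifiability if and only if $\rho<1$. The tolerance in Theorem 2(i) is also close to optimal for the rank statement.

**Theorem 3.** *Let $c>1/e$. For every sufficiently large $D$ there are $K$ and a set of $K$ items whose class-response matrix is singular, although item $k$ separates attribute $k$, involves at most $D$ other attributes, and has impurity at most $c/D$.*

*Remark 1.* The items in Theorem 3 are not monotone. The theorem shows that such a block cannot identify $\boldsymbol\pi$ even when $\boldsymbol B$ is known. It does not assert that a longer test containing the block is unidentifiable.

*Remark 2.* Among monotone models satisfying (M1) and (M2), $K$ is identified without an upper bound. To see this, apply Theorem 1 to whichever of two such models has more attributes.

Theorems 2 and 3 are proved in Appendices A and B.

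### 3.5. Proof of Strict Identifiability

We identify a function on $\{0,1\}^K$ with the operator that multiplies by it. An operator *acts on coordinate $k$* if it is a Kronecker product of $K$ matrices of order two, all but the $k$th being the identity.

**Lemma 1.** *Fix a norm on the functions on $\{0,1\}^K$, and let $\|\cdot\|_{\rm op}$ be the induced operator norm. Let $0<r<1$ and $\kappa=(1+r)/(1-r)$. For each $k$, let $L_k$ act on coordinate $k$, and let $\xi_k=\sum_S\xi_{k,S}$, where $\xi_{k,S}$ depends only on $\boldsymbol\alpha_S$. Suppose that*
$$
\|L_k\|_{\rm op}\sum_S\kappa^{|S\setminus\{k\}|}\|\xi_{k,S}\|_{\rm op}\le r\qquad\text{for all }k. \tag{1}
$$
*Then the operator*
$$
Z=\sum_{A\subseteq[K]}\Big(\prod_{k\in A}\xi_k\Big)\Big(\prod_{k\in A}L_k\Big)
$$
*is invertible. Moreover, $\|Z^{-1}hZ\|_{\rm op}\le\kappa^{|S|}\|h\|_{\rm op}$ for every function $h$ of $\boldsymbol\alpha_S$.*

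The induction below adapts the scalar argument behind the Lovász local lemma and the convergence of cluster expansions (Kotecký and Preiss 1986; Dobrushin 1996; Scott and Sokal 2005). Conjugated operators take the place of ratios of partition functions.

*Proof.* For $\Lambda\subseteq[K]$, let $Z_\Lambda$ be the sum restricted to $A\subseteq\Lambda$. We show by induction on $|\Lambda|$ that $Z_\Lambda$ is invertible and that
$$
\|Z_\Lambda^{-1}hZ_\Lambda\|_{\rm op}\le\kappa^{|S\cap\Lambda|}\|h\|_{\rm op} \tag{2}
$$
for every $S$ and every function $h$ of $\boldsymbol\alpha_S$. This is clear for $Z_\emptyset=I$.

Take any $k\in\Lambda$ and put $\Lambda'=\Lambda\setminus\{k\}$. The $\xi$'s commute with each other, and so do the $L$'s. Hence
$$
Z_\Lambda=Z_{\Lambda'}+\xi_kZ_{\Lambda'}L_k=Z_{\Lambda'}(I+E),\qquad E=Z_{\Lambda'}^{-1}\xi_kZ_{\Lambda'}L_k .
$$
By (1) and the induction hypothesis, $\|E\|_{\rm op}\le r$. So $Z_\Lambda$ is invertible, and $\|I+E\|_{\rm op}\|(I+E)^{-1}\|_{\rm op}\le\kappa$.

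If $S\cap\Lambda=\emptyset$, then $h$ commutes with $Z_\Lambda$ and (2) holds. Otherwise choose $k\in S\cap\Lambda$ above. Then
$$
Z_\Lambda^{-1}hZ_\Lambda=(I+E)^{-1}\big(Z_{\Lambda'}^{-1}hZ_{\Lambda'}\big)(I+E)
$$
has norm at most $\kappa\cdot\kappa^{|S\cap\Lambda|-1}\|h\|_{\rm op}$. □

The *Kruskal rank* of a list of vectors is the largest $i$ such that any $i$ of them are independent. We use the following theorem of Kruskal (1977). Suppose a three-way array is a sum of $n$ rank-one terms whose three lists of factors have Kruskal ranks totalling at least $2n+2$. Then the array is not a sum of fewer rank-one terms, and its $n$ terms are unique up to order.

*Proof of Theorem 1.* Let $G_k$ be an $r$-marker of $k$, with affine functions $\ell_{j,0},\ell_{j,1}$ and product leakage $\xi_k$. The sets $G_k$ are disjoint, because an item separates at most one attribute. Put $s_{k,u}=\prod_{j\in G_k}\ell_{j,u}(Y_j)$. By conditional independence, for $\boldsymbol u\in\{0,1\}^K$,
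$$
\mathbb E\Big[\prod_ks_{k,u_k}\Bigm|\boldsymbol\alpha\Big]=c(\boldsymbol\alpha)\prod_{k:\,u_k\ne\alpha_k}\xi_k(\boldsymbol\alpha),\qquad c(\boldsymbol\alpha)=\prod_k\prod_{j\in G_k}\ell_{j,\alpha_k}(\theta_j(\boldsymbol\alpha))\neq0. \tag{3}
$$
The product of leakages in (3) is the $(\boldsymbol\alpha,\boldsymbol u)$ entry of $Z$ when $L_k$ flips coordinate $k$. With the supremum norm, Definition 4 gives (1), so the matrix (3) is invertible. Its columns are linear combinations of the columns of $\boldsymbol M_{G_1\cup\dots\cup G_K}$, which therefore has rank $2^K$.

Now divide the test into the two unions of markers and the remaining items, with class-response matrices $\boldsymbol M_1,\boldsymbol M_2,\boldsymbol M_3$. The response distribution is
$$
\sum_{\boldsymbol\alpha}\pi_{\boldsymbol\alpha}\,\boldsymbol M_{1,\boldsymbol\alpha}\otimes\boldsymbol M_{2,\boldsymbol\alpha}\otimes\boldsymbol M_{3,\boldsymbol\alpha}.
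$$
By (M2), the rows of $\boldsymbol M_3$ are distinct probability vectors, so their Kruskal rank is at least two. Kruskal's theorem applies with $n=2^K$. Since every row sums to one, part (a) of Definition 3 follows.

For part (b), let $(\tilde{\boldsymbol\pi},\tilde{\boldsymbol B})$ be a monotone competitor. By (a), it has $K$ attributes, and there is a bijection $f$ of $\{0,1\}^K$ with $\tilde\theta_j=\theta_j\circ f$ and $\tilde{\boldsymbol\pi}=\boldsymbol\pi\circ f$. If $\boldsymbol\alpha\le\boldsymbol\alpha'$ coordinatewise, then $\theta_j(f(\boldsymbol\alpha))\le\theta_j(f(\boldsymbol\alpha'))$ for all $j$. Taking an item that separates $k$ gives $f(\boldsymbol\alpha)_k\le f(\boldsymbol\alpha')_k$.

Thus $f$ preserves order. It permutes the finite set of comparable pairs, so it is an order automorphism. Such a map permutes the unit vectors and is determined by their images. Hence $f$ is a permutation of coordinates. Finally, $\theta_j$ determines the coefficients $\beta_{j,S}$ because $\Psi$ is injective. □

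## 4. Estimation with an Unknown Number of Attributes

Quantitative forms of Kruskal's theorem have constants that grow with the number of classes (Bhaskara et al. 2014). Joint maximum likelihood theory allows $K$ to grow, but uses tests long enough to classify individuals consistently (Gu and Xu 2023). Lemma 1 gives constants free of $K$ with three items per attribute.

Fix an integer $d\ge1$ and numbers $\gamma,p\in(0,1)$. Set
$$
w_1=6/\gamma,\qquad w_2=2(1+w_1)^d,\qquad w_3=2(1+w_2)/\gamma .
$$
Expand $\mu_j=2\theta_j-1=\sum_Sc_{j,S}z^S$, where $z^S=\prod_{k\in S}z_k$. Call item $j$ an *anchor* of attribute $k$ if
$$
c_{j,k}\ge\gamma\qquad\text{and}\qquad\sum_{S\ne\emptyset,\{k\}}w_3^{|S|-1}|c_{j,S}|\le c_{j,k}/6 . \tag{4}
$$
An anchor of $k$ separates $k$. On the probability scale, its secondary main effects may total one sixth of the primary effect. Its interactions must be much smaller, by a factor depending on $d$ and $\gamma$ but not on $K$.

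Let $\mathcal M$ be the class of monotone SLCMs with $J$ items and any number of attributes that satisfy the following conditions.

**(E1)** Every item involves at most $d$ attributes.

**(E2)** Every attribute has at least three anchors.

**(E3)** Every pattern on every set of at most $d+d^2$ attributes has probability at least $p$.

The identities of the anchors are unknown. Put $U_j=2Y_j-1$ and $U^T=\prod_{j\in T}U_j$. For two response distributions define
$$
\nu(\mathbb P,\tilde{\mathbb P})=\max_{T\subseteq[J]}2^{-|T|}\,\big|\mathbb EU^T-\tilde{\mathbb E}U^T\big| .
$$

**Theorem 4.** *There is $C=C(d,\gamma,p)$ with the following property. Any two models in $\mathcal M$ at distance $\nu\le1/C$ have the same number of attributes. After a permutation of the attributes,*
$$
\max_{j,\boldsymbol\alpha}|\theta_j(\boldsymbol\alpha)-\tilde\theta_j(\boldsymbol\alpha)|\le C\nu ,
$$
*and the probabilities of any pattern on at most $d$ attributes differ by at most $C\nu$.*

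The proof is in Appendix C. Given $N$ independent subjects, choose as estimate any model in $\mathcal M$ whose distance $\nu$ from the empirical distribution is within $N^{-1/2}$ of the infimum.

**Corollary 2.** *There is $C=C(d,\gamma,p)$ such that the following holds for every true model in $\mathcal M$ and every $\eta\in(0,1)$. If $N\ge C\log(4J/\eta)$, then with probability at least $1-\eta$ we have $\hat K=K$ and, after a permutation of the attributes,*
$$
\max_{j,\boldsymbol\alpha}|\hat\theta_j(\boldsymbol\alpha)-\theta_j(\boldsymbol\alpha)|\le C\sqrt{\log(4J/\eta)/N}.
$$

*Proof.* Let $x=\sqrt{\log(4J/\eta)/N}$. By Hoeffding's inequality, the probability that the empirical distribution is at distance more than $x$ from the truth is at most
$$
\sum_{t\ge1}2J^t\exp(-N4^tx^2/2)\le\sum_{t\ge1}2J^t\Big(\frac{\eta}{4J}\Big)^{2t}\le\eta .
$$
Outside this event, the estimate is within $2x+N^{-1/2}\le3x$ of the truth. Apply Theorem 4. □

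*Remark 3.* This is the usual rate for estimating $J$ Bernoulli means in the maximum norm, which is the problem one would face if the profiles were observed.

## 5. Discussion

We have shown that, for strict identifiability, pure items can be replaced by items dominated by one attribute, with a tolerance that does not depend on $K$. The exceptional set in the generic theorem of Chen et al. (2020) therefore misses an explicit region around simple structure. Under (E1)–(E3), the number of attributes, which their discussion leaves open, can be learned from a sample of logarithmic size.

Several questions remain. Conditions (M1) and (M2) are sufficient, and we do not claim that they are necessary. We do not know whether the ratio $1/4$ in Theorem 2(ii) can be raised to any number below one, or whether the number of items in Corollary 1(a) must grow with $D$. The constants in Sect. 4 are not optimized, and we have not given an efficient algorithm for the minimum distance estimate.

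## A. Proof of Theorem 2

*Case (i).* Let $H(\varepsilon)=2\varepsilon/(1+\varepsilon^2)$, which is increasing on $[0,1]$. Suppose that $\omega_j=H(\varepsilon_j)$ with $0<\varepsilon_j<1$. The quadruples
$$
(a_0,b_0,a_1,b_1)\qquad\text{and}\qquad(-\varepsilon_j,\ \varepsilon_j,\ 1/\varepsilon_j,\ -1/\varepsilon_j)
$$
have the same cross ratio $\omega_j^2$. So a real Möbius map $\ell_1/\ell_0$ sends the first to the second. It maps $[a_0,b_0]$ onto $[-\varepsilon_j,\varepsilon_j]$, and $[a_1,b_1]$ onto $\{|x|\ge1/\varepsilon_j\}\cup\{\infty\}$. The corresponding leakage is bounded in absolute value by $\varepsilon_j$. If $\omega_j=0$, slightly enlarging the two intervals gives a leakage with an arbitrarily small bound $\varepsilon_j$.

We have $H(\varepsilon\varepsilon')\le H(\varepsilon)H(\varepsilon')$, because $(1-\varepsilon^2)(1-\varepsilon'^2)\ge0$. Hence the product leakage $\xi$ can be chosen with $\|\xi\|_\infty<1$ and $H(\|\xi\|_\infty)\le1/(3D)$. Define
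$$
\tau_D=\max_{0<r<1}r\Big(\frac{1-r}{1+r}\Big)^D=\max_{t>0}\,e^{-Dt}\tanh(t/2). \tag{5}
$$
Then $\tau_1=3-2\sqrt2$ and $H(\tau_1)=1/3$. Concavity of $\tanh$ gives $\tau_D\ge\tau_1/D$, so
$$
H(\tau_D)\ge H(\tau_1/D)\ge H(\tau_1)/D=1/(3D).
$$
Therefore $\|\xi\|_\infty\le\tau_D$. For the maximizing $r$ in (5), we get $|\xi|_{k,\kappa}\le\kappa^D\tau_D=r$.

*Cases (ii) and (iii).* Let $b=\beta_{j,k}$. Write the linear predictor as $t=t_{\alpha_k}+x$, where $t_1-t_0=b$ and $x=\frac12\sum_{l\ne k}\beta_{j,l}z_l$. Since $|x|<b/2$, the item separates $k$. Also $|x|_{k,\kappa}\le v:=\kappa\rho b/2$. Our choices of $\kappa$ will satisfy $\kappa\rho\le1$, so that $v\le b/2$.

For the identity link, take $\ell_1(\theta)=\theta-t_0$ and $\ell_0(\theta)=t_1-\theta$. The leakage is $\varphi(-z_kx)$, with $\varphi(x)=x/(b-x)$.

For the log link, take $\ell_1=e^{-t_0/2}(e^t-e^{t_0})$ and $\ell_0=e^{-t_1/2}(e^{t_1}-e^t)$, which are affine in $\theta=e^t$. For the logit link, multiply both by $1-\theta$, which again gives affine functions of $\theta$. For both links the leakage is $\varphi(-z_kx)$, with
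$$
\varphi(x)=\frac{\sinh(x/2)}{\sinh((b-x)/2)}=e^{-b/2}(e^x-1)\sum_{n\ge0}e^{n(x-b)} .
$$

In each case the Taylor series of $\varphi$ has nonnegative coefficients and converges for $|x|<b$. The norm is submultiplicative and $\sinh(s)/s$ increases for $s>0$, so
$$
|\varphi(-z_kx)|_{k,\kappa}\le\varphi(v)\le\frac v{b-v}=\frac{\kappa\rho}{2-\kappa\rho}.
$$
In case (ii), take $\kappa=2$ and $r=1/3$. The bound equals $r$. In case (iii), take $\kappa=2/(1+\rho)$ and $r=(1-\rho)/(3+\rho)$. The bound equals $\rho$, so the product of $m$ leakages has norm at most $\rho^m\le r$.

*Case (iv).* Take $\kappa=2$ and $r=1/3$, and let $g=\Phi(t_1)-\Phi(t_0)\in(0,1)$. The linear predictor is $t_{\alpha_k}+x$, where
$$
x=\sum_{S\not\subseteq\{k\}}\beta_{j,S}\,\alpha^{S\cap\{k\}}\big(\alpha^{S\setminus\{k\}}-\tfrac12\big),\qquad|x|_{k,2}\le0.45g .
$$
For a standard normal variable $X$ and $n\ge1$, Fourier inversion gives
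$$
|\Phi^{(n)}|\le\mathbb E|X|^{n-1}/\sqrt{2\pi}\le0.4\,(n-1)!.
$$
Put $\zeta=\{\theta_j-\Phi(t_{\alpha_k})\}/g$. By Taylor expansion and convexity,
$$
|\zeta|_{k,2}\le-\frac{0.4}{g}\log(1-0.45g)\le-0.4\log0.55<\frac14 .
$$
In particular, the item separates $k$. With $\ell_1(\theta)=\theta-\Phi(t_0)$ and $\ell_0(\theta)=\Phi(t_1)-\theta$, the leakage is $-z_k\zeta/(1+z_k\zeta)$. Its norm is at most $1/3$. □

## B. Proof of Theorem 3

As in Shearer's (1985) analysis of the local lemma, the example is a tree. The null vector is a graph state (Hein et al. 2004).

By (5), $\tau_{D-1}\le1/\{2e(D-1)\}$. So for large $D$, the number $\varepsilon_0=c/(2D)$ satisfies $\tau_{D-1}<\varepsilon_0<1/3$.

Consider a tree on $[K]$, $K\ge2$, with degrees at most $D$, and let $0<\varepsilon\le\varepsilon_0$. Write $l\sim k$ for adjacency, and put
$$
\chi_k=(-1)^{\sum_{l\sim k}\alpha_l},\qquad\xi_k=\varepsilon\chi_k,\qquad
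\theta_k=\frac12+\frac{z_k}{4}\cdot\frac{1-\xi_k}{1+\xi_k}.
$$
These probabilities lie in $(0,1)$, and item $k$ separates attribute $k$. Its leakage for $\ell_1=\theta-\frac14$ and $\ell_0=\frac34-\theta$ is $\xi_k$. Its impurity is $H(\varepsilon)\le c/D$. The products of scores in (3) form a basis of the functions of $Y_1,\dots,Y_K$. So the class-response matrix is singular exactly when $Z$ is.

Identify profiles with subsets of $[K]$, and let $n(A)$ count the edges inside $A$. The function $\psi(\boldsymbol\alpha)=(-1)^{|\boldsymbol\alpha|+n(\boldsymbol\alpha)}$ satisfies
$$
\psi(\boldsymbol\alpha\oplus A)=\psi(\boldsymbol\alpha)\,(-1)^{|A|+n(A)}\prod_{k\in A}\chi_k(\boldsymbol\alpha),
$$
where $\oplus$ flips the coordinates in $A$. Therefore
$$
Z\psi=P(\varepsilon)\,\psi,\qquad P(\varepsilon)=\sum_{A\subseteq[K]}(-\varepsilon)^{|A|}(-1)^{n(A)} .
$$

Take the rooted tree of height $h$ in which every internal vertex has $D-1$ children. Write its polynomial as $P_h=A_h-B_h$, where $A_h$ collects the sets that omit the root. Then $A_0=1$, $B_0=\varepsilon$, and
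$$
A_{h+1}=(A_h-B_h)^{D-1},\qquad B_{h+1}=\varepsilon(A_h+B_h)^{D-1}.
$$
Set $\varepsilon=\varepsilon_0$ and $x_h=B_h/A_h$. As long as $0<x_h<1$, we have $A_{h+1}>0$ and, by (5),
$$
x_{h+1}=\varepsilon_0\Big(\frac{1+x_h}{1-x_h}\Big)^{D-1}\ge\frac{\varepsilon_0}{\tau_{D-1}}\,x_h .
$$
So there is a first $h\ge1$ with $x_h\ge1$. For this tree, $P_h(\varepsilon_0)\le0$ and $P_h(0)=1$. Thus $P_h$ vanishes at some $\varepsilon\in(0,\varepsilon_0]$, and $Z$ is singular there. □

## C. Proof of Theorem 4

The use of a third measurement as an instrument is familiar from measurement error models (Hu and Schennach 2008). Here Lemma 1 keeps the instruments bounded. Throughout, $C$ denotes constants depending only on $(d,\gamma,p)$, and tildes refer to the second model.

For $f=\sum_Sf_Sz^S$ and $w\ge1$, let $\|f\|_w=\sum_S|f_S|w^{|S|}$. This norm is submultiplicative and dominates the supremum norm. We use the same norm for statistics $F$, written as multi-affine polynomials in $\boldsymbol U$. The conditional mean of $F$ given $\boldsymbol\alpha$ is $F(\boldsymbol\mu)$. By (E1), $\|\mu_j\|_{w_1}\le(1+w_1)^d=w_2/2$. Hence
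$$
|\mathbb EF-\tilde{\mathbb E}F|\le\nu\|F\|_2,\qquad\|F(\boldsymbol\mu)\|_{w_1}\le\|F\|_{w_2}. \tag{6}
$$

If the two models have the same set of attributes, let $\delta=\max_j\|\mu_j-\tilde\mu_j\|_\infty$. Then $\|\mu_j-\tilde\mu_j\|_{w_1}\le(1+w_1)^{2d}\delta$. Telescoping each monomial and using $t(w_2/2)^{t-1}\le w_2^t$ gives
$$
\|F(\boldsymbol\mu)-F(\tilde{\boldsymbol\mu})\|_{w_1}\le C\delta\|F\|_{w_2}. \tag{7}
$$

*Step 1: bounded unbiased scores.* Choose one anchor $j$ for each attribute $k$, and put $W_k=(U_j-c_{j,\emptyset})/c_{j,k}$. Its conditional mean is $z_k+\xi_k$, where $\xi_k=\sum_{S\ne\emptyset,\{k\}}(c_{j,S}/c_{j,k})z^S$. For a multi-affine polynomial $V$, Taylor's formula gives
$$
\mathbb E[V(\boldsymbol W)\mid\boldsymbol\alpha]=V(\boldsymbol z+\boldsymbol\xi)=(ZV)(\boldsymbol z),
$$
where $Z$ is the operator of Lemma 1 with $L_k=\partial/\partial z_k$.

For the norm $\|\cdot\|_w$ we have $\|L_k\|_{\rm op}=1/w$ and $\|z^S\|_{\rm op}\le w^{|S|}$. So (4) implies (1) with $r=1/3$ and $\kappa=2$ whenever $2\le2w\le w_3$. Since $Z1=1$, we have $Z^{-1}h=(Z^{-1}hZ)1$. Applying Lemma 1 to each monomial of $h$ gives $\|Z^{-1}h\|_w\le\|h\|_{2w}$.

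Define the statistic $\mathcal Eh=(Z^{-1}h)(\boldsymbol W)$. It is linear in $h$, uses only the chosen anchors, and has conditional mean $h(\boldsymbol\alpha)$. Also $\mathcal E1=1$. Since $\|W_k\|_v\le(1+v)/\gamma$,
$$
\|\mathcal Eh\|_2\le\|h\|_{w_1},\qquad\|\mathcal Eh\|_{w_2}\le\|h\|_{w_3}. \tag{8}
$$

*Step 2: blocks common to both models.* Select three anchors per attribute in each model. Form a bipartite multigraph whose two sides are the attributes of the two models. Each selected item is an edge joining the attributes for which it was selected. If it was selected in only one model, attach its other end to a new vertex.

A bipartite multigraph of maximum degree three has a proper edge coloring with three colors (König 1916). Each color then contains exactly one selected anchor of every attribute of both models. Let $\mathcal E_i$ and $\tilde{\mathcal E}_i$ be the maps of Step 1 for color $i=1,2,3$.

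*Step 3: transferring identities.* Suppose a statistic $F$ satisfies $\|F\|_{w_2}\le C$, uses no item of some color $i$, and has $F(\tilde{\boldsymbol\mu})\equiv0$. Put $\phi=F(\boldsymbol\mu)$. Conditional independence in the two models gives
$$
\mathbb E[F\,\mathcal E_i\phi]=\mathbb E\phi^2,\qquad\tilde{\mathbb E}[F\,\mathcal E_i\phi]=0 .
$$
By (6) and (8),
$$
\mathbb E\phi^2\le\nu\,\|F\|_2\,\|\phi\|_{w_1}\le Cs^2, \tag{9}
$$
with $s=\sqrt\nu$. If the models have the same set of attributes, (7) shows that (9) also holds with $s=\sqrt{\nu\delta}$. For functions of $\boldsymbol\alpha$, write $\phi\approx\phi'$ when $\mathbb E(\phi-\phi')^2\le Cs^2$.

For a function $h$ of $\tilde{\boldsymbol\alpha}$, let $R_ih=(\tilde{\mathcal E}_ih)(\boldsymbol\mu)$, which is a function of $\boldsymbol\alpha$. Let $h,h'$ be monomials in $\tilde{\boldsymbol z}$ of degree at most $d$. By (6) and (8), $\|R_ih\|_\infty\le C$. The statistic
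$$
F=\tilde{\mathcal E}_1(hh')-(\tilde{\mathcal E}_1h)(\tilde{\mathcal E}_2h')
$$
meets the requirements for (9), so $R_1(hh')\approx R_1h\cdot R_2h'$. Taking $h=1$ gives $R_1h'\approx R_2h'$, and hence
$$
R_1(hh')\approx R_1h\cdot R_1h' . \tag{10}
$$

In particular, $u_l=R_1\tilde z_l$ satisfies $u_l^2\approx1$. Let $\sigma_l=\operatorname{sign}(u_l)$, with $\operatorname{sign}(0)=1$. Since $|u_l-\sigma_l|\le|u_l^2-1|$, we have $u_l\approx\sigma_l$. Repeated use of (10) gives $R_1\tilde z^S\approx\sigma^S$ for $|S|\le d$.

For any item $j$, the statistic $U_j-\tilde{\mathcal E}_1\tilde\mu_j$ omits color 2 or color 3, and (9) applies to it as well. Writing profiles in the $\pm1$ coding from now on, we obtain
$$
\mu_j\approx R_1\tilde\mu_j\approx\tilde\mu_j\circ\boldsymbol\sigma . \tag{11}
$$

*Step 4: matching the attributes.* For attribute $l$ of the second model, let $j$ be its selected anchor of color 1, and put $f_l=\operatorname{sign}(\mu_j-\tilde c_{j,\emptyset})$. This function is monotone and involves at most $d$ attributes of the first model.

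By (4), $\tilde\mu_j\circ\boldsymbol\sigma-\tilde c_{j,\emptyset}$ has sign $\sigma_l$ and absolute value at least $5\gamma/6$. So $|\mu_j-\tilde\mu_j\circ\boldsymbol\sigma|\ge5\gamma/6$ wherever $f_l\ne\sigma_l$. Then (11) gives $f_l\approx\sigma_l$, and therefore $\mu_j\approx\tilde\mu_j\circ f$ for every item $j$. This difference involves at most $d+d^2$ attributes, so (E3) yields
$$
\max_j\|\mu_j-\tilde\mu_j\circ f\|_\infty\le Cs . \tag{12}
$$

Exchanging the models gives a map $\tilde f$ in the opposite direction with the same property. Hence $\|\mu_j-\mu_j\circ\tilde f\circ f\|_\infty\le C\sqrt\nu$ for all $j$. For an anchor of $k$, the values of $\mu_j$ at two profiles that disagree on attribute $k$ differ by at least $5\gamma/3$. So for small enough $\nu$, the map $\tilde f\circ f$ is the identity, and likewise $f\circ\tilde f$.

Thus $f$ is an order-preserving bijection. The models have the same number of attributes and, as in the proof of Theorem 1, $f$ is a permutation of coordinates.

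*Step 5: the linear bound.* Relabel the attributes so that $f$ is the identity, and keep the same anchors and colors. Now (12) holds with $s=\sqrt{\nu\delta}$. This says that $\delta\le C\sqrt{\nu\delta}$, so $\delta\le C\nu$.

Finally, let $h$ be the indicator of a pattern on at most $d$ attributes, and let $F=\tilde{\mathcal E}_1h$. Then $\tilde{\mathbb E}F=\tilde{\mathbb E}h$. Moreover, $|\mathbb EF-\mathbb Eh|\le C\delta$ by (7), and $|\mathbb EF-\tilde{\mathbb E}F|\le C\nu$ by (6). Therefore $|\mathbb Eh-\tilde{\mathbb E}h|\le C\nu$. □
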